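\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
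\newcommand{\te}{\boldsymbol{\theta}}
\newcommand{\Mh}{\M_{\widehat{\F}}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\assum}[1]{\medskip\noindent\textbf{Assumption #1.}}

\title{\bf A Short Proof of the Mean Group IV Limit Theorem for Spatial Dynamic Panels with Interactive Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the Mean Group Instrumental Variables (MGIV) estimator of Chen, Cui, Sarafidis and Yamagata (2025) is asymptotically normal and that its variance estimator is consistent. The assumptions and the growth condition $N/T^2\to0$ are theirs. The error from estimating the factors is controlled by one matrix identity, with no rotation matrix and no expansion of the estimated factors. The original theorem also asserts consistency for arbitrary relative growth of $N$ and $T$. A counterexample shows that this clause is false as stated. It holds when $N=O(T^2)$, and it holds for arbitrary growth once a vanishing fraction of ill-conditioned units is left out.
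\end{abstract}

\section{Introduction}

A region's output depends on its own history, on its neighbours, and on shocks that reach the whole economy. Regions also differ in how strongly they respond to each of these. Chen, Cui, Sarafidis and Yamagata (2025), henceforth CCSY, study a panel model with all of these features. They remove principal components from the covariates, use the residuals as instruments in a separate regression for each unit, and average the estimates. The method combines the mean group principle of Pesaran and Smith (1995) with the defactored instruments of Norkut\.{e} et al.\ (2021) and Cui et al.\ (2023).

The main result of CCSY, their Theorem 3.2, is that this average is $\sqrt N$-consistent and asymptotically normal, without bias, when $N/T^2\to0$. The difficulty is to show that estimating the factors does no harm. CCSY deduce this from mean-square bounds on the estimated scores and IV weights (their Proposition A.2), whose proof and supporting lemmas are placed in an online supplement.\footnote{We have not seen that supplement. No result of CCSY is used below. Their unit-level Theorem 3.1 is a separate statement and is not treated here.} Table \ref{tab} lists the established tools for such bounds. Closest to the present paper are Bai and Ng (2020, 2023), who shorten the theory of Bai (2003) by working with matrix norms. Their results assume, among other things, rates for certain cross-products of the errors, which CCSY do not assume.

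\begin{table}[htbp]
\centering\small
\caption{Treatments of the error in principal components}\label{tab}
\begin{tabular}{llcl}
\hline
Paper & Device & Rotation & Spectral bound on errors\\
\hline
Bai (2003) & Expansion at each date & Yes & Not used\\
Moon and Weidner (2015) & Perturbation series & No & Assumed\\
Bai and Ng (2023) & Expansion in matrix norms & Yes & Assumed\\
\textbf{This paper} & One exact identity & No & Derived from moments\\
\hline
\end{tabular}
\end{table}

The present proof rests on two observations. First, the principal components residual maker almost annihilates the loading-weighted average of the covariates. This follows from identity \eqref{key}, which uses only that the residual maker commutes with the sample second-moment matrix. It is an approximate version of a property that holds by construction for the cross-sectional averages of Pesaran (2006), and it yields the leading term of the residual expansion of Moon and Weidner (2015) without a series.

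Second, the sharp rate $1/\min\{N,T\}$ for the score errors is unnecessary. It is enough that their average norm be $o_p(N^{-1/2})$. An average over units can be bounded through a crude estimate of the spectral norm of the error panel, and the resulting bound is $o(N^{-1/2})$ exactly when $N/T^2\to0$. The score error then has three terms, and one application of the Cauchy--Schwarz inequality covers the spatial, lagged and contemporaneous instruments together.

One clause of the original theorem cannot be recovered. CCSY claim consistency however fast $N$ grows relative to $T$, and Proposition \ref{counter} disproves this. We prove the rest of the theorem as stated, together with a corrected form of that clause.

As for notation, $\|\cdot\|$, $\spn{\cdot}$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Frobenius, spectral, column sum and row sum norms. We often use $\|\D\Hb\|\le\spn{\D}\|\Hb\|$. If $\D$ has full column rank, then $\D^+=(\D'\D)^{-1}\D'$, $\Pb_{\D}=\D\D^+$ and $\M_{\D}=\mathbf I-\Pb_{\D}$. Its smallest singular value is $\sigma_{\min}(\D)=1/\spn{\D^+}$. The constant $C$ may change between lines, $\delta=\min\{N,T\}^{1/2}$, and limits are taken as $N,T\to\infty$ jointly unless stated otherwise.

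\section{Model and Estimation Approach}

For $i=1,\dots,N$ and $t=1,\dots,T$, the model is
\begin{equation}\label{model}
\begin{gathered}
y_{it}=\psi_i\sum_{j=1}^Nw_{ij}y_{jt}+\rho_iy_{i,t-1}+\mathbf x_{it}'\boldsymbol\beta_i+u_{it},\\
u_{it}=\boldsymbol\lambda_i'\mathbf f_t+\boldsymbol\phi_i'\mathbf g_t+\varepsilon_{it},\qquad
\mathbf x_{it}=\Ga_i'\mathbf f_t+\vb_{it}.
\end{gathered}
\end{equation}
There are $k$ covariates, the latent factors $\mathbf f_t$ and $\mathbf g_t$ have dimensions $r_1$ and $r_2$, and $\W=(w_{ij})$ is fixed and known. Stack the dates in rows, and let the subscript $-1$ denote a one-period lag. Then $\X_i=\F\Ga_i+\V_i$ and $\mathbf y_i=\Cb_i\te_i+\ub_i$, where $\te_i=(\psi_i,\rho_i,\boldsymbol\beta_i')'$ and $\Cb_i=(\sum_jw_{ij}\mathbf y_j,\ \mathbf y_{i,-1},\ \X_i)$. If the factors were known, the instruments would be
\begin{equation}\label{inst}
\Z_i=\Big(\sum_{j=1}^Nw_{ij}\M_{\F}\X_j,\ \ \M_{\F}\M_{\F_{-1}}\X_{i,-1},\ \ \M_{\F}\X_i\Big).
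\end{equation}
Set
\[
\A_i=T^{-1}\Z_i'\Cb_i,\qquad \B_i=T^{-1}\Z_i'\Z_i,\qquad
\Q_i=(\A_i'\B_i^{-1}\A_i)^{-1}\A_i'\B_i^{-1}.
\]
The columns of $\widehat\F/\sqrt T$ are $r_1$ leading orthonormal eigenvectors of $\sum_i\X_i\X_i'$, with $r_1$ known. The lagged covariates give $\widehat\F_{-1}$ in the same way. Substituting these for $\F$ and $\F_{-1}$ defines $\widehat\Z_i$, $\widehat\A_i$, $\widehat\B_i$ and $\widehat\Q_i$. The estimators are
\[
\widehat\te_i=T^{-1}\widehat\Q_i\widehat\Z_i'\mathbf y_i,\quad
\widehat\te_{MG}=\frac1N\sum_{i=1}^N\widehat\te_i,\quad
\widehat\Si_{\te}=\frac1{N-1}\sum_{i=1}^N(\widehat\te_i-\widehat\te_{MG})(\widehat\te_i-\widehat\te_{MG})'.
\]

\section{Assumptions and Asymptotic Theory}

\subsection{Assumptions}\label{sec-ass}

The following are the hypotheses of Theorem 3.2 in CCSY, with their lettering. Their Assumption F is not among them.

\assum{A (errors in $y$)} We have $\E\varepsilon_{it}=0$ and $\E\varepsilon_{it}^4\le C$. Each series $\{\varepsilon_{it}\}_t$ is stationary, and its autocovariances are absolutely summable.

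\assum{B (errors in $\mathbf x$)} The array $\{\vb_{it}\}$ is independent of $\{\varepsilon_{it}\}$ and has the properties listed in Assumption A. With $\Si_{ij,st}=\E\vb_{is}\vb_{jt}'$ and sums taken over the sample:
\begin{enumerate}
\item $\sum_{i,j,s,t}\|\Si_{ij,st}\|\le CNT$, and $\|\Si_{ij,st}\|\le\min\{\bar\sigma_{ij},\tilde\sigma_{st}\}$, where $\sum_j\bar\sigma_{ij}\le C$ and $\sum_{s,t}\tilde\sigma_{st}\le CT$;
\item $\big\|\sum_{s,t}\E[(\vb_{it}\vb_{j_1t}'-\Si_{ij_1,tt})(\vb_{is}\vb_{j_2s}'-\Si_{ij_2,ss})']\big\|\le CT$ for every $i,j_1,j_2$;
\item $\sum_{i,j}\sum_{s_1,s_2,t_1,t_2}|\mathrm{cov}(\vb_{is_1}'\vb_{is_2},\vb_{jt_1}'\vb_{jt_2})|\le CNT^2$.
\end{enumerate}

\assum{C (factors)} The series $\{\mathbf f_t\}$ and $\{\mathbf g_t\}$ are stationary, have finite eighth moments, and are independent of the idiosyncratic errors.

\assum{D (loadings)} The loadings are independent of the factors and idiosyncratic errors. Each of $\{\Ga_i\}$, $\{\boldsymbol\lambda_i\}$ and $\{\boldsymbol\phi_i\}$ is i.i.d.\ with finite fourth moments. The last two have mean zero, and $\Ga_i$ has a positive definite variance.

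\assum{E (weights)} We have $w_{ii}=0$ and $\|\W\|_1+\|\W\|_\infty\le C$.

\assum{G (coefficients)} We have $\te_i=\te+\mathbf e_i$. The $\mathbf e_i$ are i.i.d.\ with mean zero and variance $\Si_{\te}$, are independent of the loadings, factors and errors, and are uniformly bounded in probability: $\max_i\|\mathbf e_i\|=O_p(1)$. Put $\bar\psi=\sup_i|\psi_i|$, $\bar\rho=\sup_i|\rho_i|$ and $\rho_w=\bar\rho/(1-\bar\psi\|\W\|_\infty)$. Almost surely, $\mathbf I-\mathrm{diag}(\psi_i)\W$ is invertible, $\bar\psi\max\{\|\W\|_1,\|\W\|_\infty\}<1$ and $0<\rho_w<1$. Also $\E(1-\rho_w)^{-2}\le C$.

\assum{H (identification and average score)}
\begin{enumerate}
\item For some $c>0$ and every $i$, all eigenvalues of $\B_i$ and $\A_i'\B_i^{-1}\A_i$ are at least $c$.
\item $\E\big\|(NT)^{-1/2}\sum_i\Q_i\Z_i'(\mathbf G\boldsymbol\phi_i+\boldsymbol\varepsilon_i)\big\|^2\le C$.
\end{enumerate}

These are read in the usual way. Independence refers to whole arrays, and the moment bounds hold for all $N$ and $T$ and at presample dates. CCSY leave the initial condition implicit. We let the process start in the infinite past or, more generally, from values with $\max_i\E(y_{i0}^4\mid\{\te_j\})=O_p(1)$. CCSY also normalise $T^{-1}\F'\F$ and $T^{-1}\F_{-1}'\F_{-1}$ to the identity. We need only that their eigenvalues are bounded away from zero.\footnote{It suffices that this hold with probability tending to one. In that case multiply the quantities in Proposition \ref{mom}(c) by the indicator of the event, which depends on the factors alone.}

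\subsection{Asymptotic Theory}

Assumption H1 concerns the infeasible matrices, whereas the estimator inverts the feasible ones. Fix any $c'\in(0,c/4]$, and let $\mathcal I$ be the set of units for which all eigenvalues of $\widehat\B_i$ and $\widehat\A_i'\widehat\B_i^{-1}\widehat\A_i$ are at least $c'$.

\begin{theorem}\label{main}
Let Assumptions A--E, G and H1 hold.
\begin{enumerate}
\item[(i)] Under Assumption H2 and $N/T^2\to0$,
\[
\sqrt N(\widehat\te_{MG}-\te)\stackrel d\longrightarrow N(\mathbf 0,\Si_{\te})
\qquad\text{and}\qquad\widehat\Si_{\te}\stackrel p\longrightarrow\Si_{\te}.
\]
\item[(ii)] With or without H2, $\widehat\te_{MG}$ and $\widehat\Si_{\te}$ are consistent whenever $\Pr(|\mathcal I|=N)\to1$. This is always the case if $N=O(T^2)$.
\item[(iii)] For arbitrary growth of $N$ and $T$, $|\mathcal I|/N\stackrel p\longrightarrow1$, and both estimators are consistent when computed from the units in $\mathcal I$.
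\end{enumerate}
\end{theorem}

Part (i) is the distributional and variance statement of CCSY. Parts (ii) and (iii) replace their unqualified consistency statement, which fails for the following reason.

\begin{proposition}\label{counter}
There are a model satisfying every assumption of Section \ref{sec-ass} and a sequence $N,T\to\infty$ along which $\Pr(\|\widehat\te_{MG}-\te\|>1)\ge1/5$.
\end{proposition}

\begin{remark}
Serial correlation in $\vb_{it}$ leaves an error in $\widehat\F$ that shrinks with $T$ but not with $N$. In a sufficiently wide panel, some unit has a loading large enough for this error to make $\widehat\A_i$ almost singular. The step of CCSY that fails in the example is their Proposition A.2(c), which bounds $N^{-1}\sum_i\|\widehat\Q_i-\Q_i\|^2$ with no growth condition. Trimming ill-conditioned units, as in part (iii), is a familiar remedy in short panels (Graham and Powell, 2012; Pesaran and Yang, 2023).
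\end{remark}

Appendix A contains the whole proof of Theorem \ref{main}. It does not depend on the counterexample, which is in Appendix B.

\section{Concluding Remarks}

The limit theory of the MGIV estimator follows from elementary moment bounds, one identity for the principal components projection, and the Lipschitz continuity of the pseudo-inverse. Inference is valid under the original assumptions and growth condition. Consistency of the untrimmed average requires some restriction in very wide panels. We have not determined how far $N=O(T^2)$ can be relaxed.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71, 135--171.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics}, 235, 1893--1916.
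\item Chen, J., Cui, G., Sarafidis, V. and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467, version of September 2026.
\item Cui, G., Sarafidis, V. and Yamagata, T. (2023). IV estimation of spatial dynamic panels with interactive effects: large sample theory and an application on bank attitude towards risk. \emph{Econometrics Journal}, 26, 124--146.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.
\item Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80, 2105--2152.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica}, 83, 1543--1579.
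\item Norkut\.{e}, M., Sarafidis, V., Yamagata, T. and Cui, G. (2021). Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. \emph{Journal of Econometrics}, 220, 416--446.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica}, 74, 967--1012.
\item Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics}, 68, 79--113.
\item Pesaran, M. H. and Yang, L. (2023). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13, 217--232.
\end{description}

\appendix
\section*{Appendix A: Proof of the Main Theoretical Result}
\stepcounter{section}

In this appendix $\F$, $\X_i$, $\V_i$, $\ub_i$, $\Cb_i$, $\Z_i$, $\widehat\Z_i$ and their lags are divided by $\sqrt T$. Variables with a date subscript are not rescaled. Thus $\A_i=\Z_i'\Cb_i$, $\B_i=\Z_i'\Z_i$ and $\widehat\te_i-\te_i=\widehat\Q_i\widehat\Z_i'\ub_i$. Let $\X=N^{-1/2}(\X_1,\dots,\X_N)$ and define $\V$ and $\Ga$ likewise, so that $\X=\F\Ga+\V$. By Assumption D and the law of large numbers, $(\Ga\Ga')^{-1}=O_p(1)$. Put
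\[
\eta=N^{-1/4}+T^{-1/2},\qquad\text{so that}\qquad N^{-1/2}\le\eta^2\le4\delta^{-1}\le4\eta.
\]
The size of unit $i$ is measured by
\[
\kappa_i=\Big\|\Big(\sum_jw_{ij}\X_j,\ \X_{i,-1},\ \X_i\Big)\Big\|,\qquad m_i=1+\kappa_i+\|\Cb_i\|+\|\ub_i\|.
\]
For a lag $\ell\in\{0,1\}$ let $\Lb_\ell=\M_{\F_{-\ell}}\M_{\F}$, with feasible version $\widehat\Lb_\ell$. The first proposition involves no estimated quantity.

\begin{proposition}\label{mom}
Under Assumptions A--E and G, for $\ell=0,1$:
\begin{enumerate}
\item[(a)] $N^{-1}\sum_im_i^4=O_p(1)$ and $\max_i\kappa_i=o_p(N^{1/4})$;
\item[(b)] $\spn{\V_{-\ell}}=O_p(\eta)$;
\item[(c)] $\sqrt T\,\V_{-\ell}'\F_{-\ell}$, $\sqrt N\,\V_{-\ell}\Ga'$, $\sqrt T\,\Z_i'\ub_i$ and $\sqrt{NT}\,\Ga\V_{-\ell}'\Lb_\ell\ub_i$ all satisfy $\E\|\cdot\|^2\le C$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} (a) Condition on the coefficients. The fourth moments of $\mathbf x_{it}$ and $u_{it}$ are bounded. Let $b_t$ be the largest conditional $L^4$ norm of $y_{1t},\dots,y_{Nt}$. Minkowski's inequality in \eqref{model} gives
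\[
b_t\le\bar\psi\|\W\|_\infty b_t+\bar\rho\,b_{t-1}+K,\qquad K=C(1+\max_i\|\boldsymbol\beta_i\|).
\]
By induction $b_t\le\max\{b_0,K/\alpha\}$, where $\alpha=1-\bar\psi\|\W\|_\infty-\bar\rho\ge(1-\rho_w)\bar\rho$. A start in the infinite past gives $b_t\le K/\alpha$. Since $\bar\rho$ is positive and does not decrease with $N$, Assumption G gives $\sup_tb_t=O_p(1)$. By Jensen's inequality $\max_i\E(m_i^4\mid\{\te_j\})=O_p(1)$, and the first claim follows.

Next, $\max_j\|\Ga_j\|=o_p(N^{1/4})$, as for any i.i.d.\ sequence with a fourth moment. By B2, $\|\V_j\|^2$ has variance at most $C/T$, and its mean is bounded. Chebyshev's inequality and a union bound give $\max_j\|\V_j\|^2=O_p(1+\sqrt{N/T})=o_p(N^{1/2})$. The lagged matrices obey the same bound, and $\|\F_{-\ell}\|=O_p(1)$ and $\|\W\|_\infty\le C$. This proves the second claim.

(b) By B3, $\E\|\V\V'-\E\V\V'\|^2\le C/N$. By stationarity, the $(s,t)$ entry of $\E\V\V'$ has the form $\gamma_{s-t}/T$. By B1, $\sum_{|h|<T}(1-|h|/T)|\gamma_h|\le C$ for every $T$, so $\sum_h|\gamma_h|\le C$ and $\spn{\E\V\V'}\le C/T$. Hence $\spn{\V}^2=O_p(N^{-1/2}+T^{-1})$. The same argument applies to $\V_{-1}$.

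(c) Let $\D_{jt}$ be independent of the array $\{\vb_{jt}\}$, with $\E\|\D_{jt}\|^2\le C$. Let the index set $S$ consist of one unit, one date or the whole panel. Then B1 gives
\begin{equation}\label{lin}
\E\Big\|\sum_{(j,t)\in S}\D_{jt}\vb_{j,t-\ell}\Big\|^2\le C\sum_{(j,t),(n,s)\in S}\|\E\vb_{j,t-\ell}\vb_{n,s-\ell}'\|\le C|S|.
\end{equation}
The first bound follows by taking $\D_{jt}$ to be a coordinate of $\mathbf f_{t-\ell}$, unit by unit. The second follows by taking $\D_{jt}=\Ga_j$, date by date.

Now $\Lb_\ell\ub_i=\ub_i-\Pb_{\F}\ub_i-\Pb_{\F_{-\ell}}\M_{\F}\ub_i$. So the $t$th entry $a_t$ of $\sqrt T\Lb_\ell\ub_i$ satisfies
\[
|a_t|\le|u_{it}|+C(\|\mathbf f_t\|+\|\mathbf f_{t-\ell}\|)\|\ub_i\|.
\]
The eighth moments and the independence in Assumptions C and D give $\E a_t^4\le C$. Taking $\D_{jt}=a_t$ for one unit gives $\E\|\V_{j,-\ell}'\Lb_\ell\ub_i\|^2\le C/T$. Each block of $\Z_i'\ub_i$ is such a term or a $w_{ij}$-weighted sum of them, which gives the third bound. Taking $\D_{jt}=a_t\Ga_j$ on the whole panel gives the fourth.\hfill$\Box$

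\medskip
The next proposition is all that we need about principal components. Its commutation argument is in the spirit of Davis and Kahan (1970).

\begin{proposition}\label{pca}
Let $\bar\V=\V\Ga'(\Ga\Ga')^{-1}$ and $\R=\Mh(\F+\bar\V)$. Under Assumptions A--E and G,
\[
\|\R\|=O_p(\eta\delta^{-1})\qquad\text{and}\qquad\|\Mh-\M_{\F}\|=O_p(\eta^2).
\]
The same holds for the lagged panel.
\end{proposition}

\noindent\textbf{Proof.} We have $\X\Ga'=(\F+\bar\V)\Ga\Ga'$ and $\Ga'\F'\F=\X'\F-\V'\F$. Since $\Mh$ commutes with $\X\X'$,
\begin{equation}\label{key}
\R\,(\Ga\Ga')(\F'\F)=\Mh\X(\X'\F-\V'\F)=(\Mh\X)\big[(\Mh\X)'\Mh\F-\V'\F\big].
\end{equation}
The norm $\spn{\Mh\X}$ is the $(r_1+1)$th singular value of $\X$. It is at most $\spn{\V}$, because $\X-\V$ has rank at most $r_1$. Also $\|\Mh\F\|\le\|\R\|+\|\bar\V\|$. Hence Proposition \ref{mom} gives
\[
\|\R\|\le O_p(\eta^2)\big(\|\R\|+N^{-1/2}\big)+O_p(\eta T^{-1/2}).
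\]
As $\eta\to0$, the term in $\|\R\|$ can be moved to the left, which proves the first bound. It follows that $\|\Mh\F\|=O_p(\eta^2)$. Finally, the two projections have equal rank, so expanding the trace gives $\|\Mh-\M_{\F}\|^2=2\|\Mh\Pb_{\F}\|^2\le C\|\Mh\F\|^2$.\hfill$\Box$

\medskip
Write $\Delta=\|\Mh-\M_{\F}\|+\|\M_{\widehat\F_{-1}}-\M_{\F_{-1}}\|$. Then
\begin{equation}\label{delta}
\Delta=O_p(\eta^2),\qquad\|\widehat\Lb_\ell-\Lb_\ell\|\le\Delta,\qquad\|\widehat\Z_i-\Z_i\|\le\Delta\kappa_i.
\end{equation}

\begin{proposition}\label{score}
Under Assumptions A--E and G, $N^{-1}\sum_i\|(\widehat\Z_i-\Z_i)'\ub_i\|=O_p(\eta\delta^{-1})$.
\end{proposition}

\noindent\textbf{Proof.} Each of the three blocks of $(\widehat\Z_i-\Z_i)'\ub_i$ equals $\sum_j\omega_{ij}\X_{j,-\ell}'(\widehat\Lb_\ell-\Lb_\ell)\ub_i$, where $(\omega_{ij})$ is $\W$ or $\mathbf I_N$. Fix a block and suppress $\ell$, so that $\X_j$, $\V_j$, $\V$, $\bar\V$ and $\R$ refer to the panel at lag $\ell$. From $\X_j=(\V_j-\bar\V\Ga_j)+(\F_{-\ell}+\bar\V)\Ga_j$ and $\F_{-\ell}'\Lb=\mathbf 0$,
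\begin{equation}\label{three}
\X_j'(\widehat\Lb-\Lb)\ub_i=(\V_j-\bar\V\Ga_j)'(\widehat\Lb-\Lb)\ub_i+\Ga_j'\R'\Mh\ub_i-\Ga_j'\bar\V'\Lb\ub_i.
\end{equation}
Each term is bounded in norm by a product $q_jp_i$. By Cauchy--Schwarz and Assumption E,
\[
\frac1N\sum_{i,j}|\omega_{ij}|q_jp_i\le C\Big(\frac1N\sum_jq_j^2\Big)^{1/2}\Big(\frac1N\sum_ip_i^2\Big)^{1/2}.
\]
For the first term take $p_i=\|\ub_i\|$. The root mean square of the corresponding $q_j$ is
\[
\|(\V-\bar\V\Ga)'(\widehat\Lb-\Lb)\|\le\spn{\V}\Delta=O_p(\eta^3),
\]
because $\V-\bar\V\Ga=\V\M_{\Ga'}$. For the other two terms take $q_j=\|\Ga_j\|$. They contribute $O_p(\eta\delta^{-1})$ by Proposition \ref{pca} and $O_p((NT)^{-1/2})$ by Proposition \ref{mom}(c). All three orders are $O(\eta\delta^{-1})$.\hfill$\Box$

\medskip
The last proposition is deterministic. It uses two identities of Wedin (1973).

\begin{proposition}\label{stab}
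For $i\in\mathcal I$, $\spn{\widehat\Q_i}\le1/c'$. Under H1 there are $c_0,C>0$, depending only on $c$, such that $\Delta\kappa_im_i\le c_0$ implies $i\in\mathcal I$ and $\spn{\widehat\Q_i-\Q_i}\le C\Delta m_i^2$.
\end{proposition}

\noindent\textbf{Proof.} We have $\Q_i=(\Pb_{\Z_i}\Cb_i)^+(\Z_i^+)'$, and the Gram matrices of $\Z_i$ and $\Pb_{\Z_i}\Cb_i$ are $\B_i$ and $\A_i'\B_i^{-1}\A_i$. The same holds with hats, which gives the first claim. For $\D$ and $\Hb$ of equal size and full column rank, multiplying out shows that
\begin{align*}
\Hb^+-\D^+&=(\Hb'\Hb)^{-1}(\Hb-\D)'\M_{\D}-\Hb^+(\Hb-\D)\D^+,\\
\Pb_{\Hb}-\Pb_{\D}&=(\Hb^+)'(\Hb-\D)'\M_{\D}+\M_{\Hb}(\Hb-\D)\D^+.
\end{align*}
So on the set $\{\sigma_{\min}\ge\sqrt c/2\}$, the maps $\D\mapsto\D^+$ and $\D\mapsto\Pb_{\D}$ are bounded and Lipschitz in spectral norm, with constants depending only on $c$.

By H1, both $\Z_i$ and $\Pb_{\Z_i}\Cb_i$ have $\sigma_{\min}\ge\sqrt c$. For small $c_0$, \eqref{delta} puts $\widehat\Z_i$ in the set. Then $\spn{(\Pb_{\widehat\Z_i}-\Pb_{\Z_i})\Cb_i}\le C\Delta\kappa_im_i$, which puts $\Pb_{\widehat\Z_i}\Cb_i$ in the set too. Thus $i\in\mathcal I$ and $\spn{\widehat\Q_i-\Q_i}\le C\Delta\kappa_im_i\le C\Delta m_i^2$.\hfill$\Box$

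\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.} We take the parts in reverse order.

(iii) By Propositions \ref{stab} and \ref{mom}(a), the fraction of units outside $\mathcal I$ is at most $c_0^{-1}\Delta N^{-1}\sum_im_i^2=o_p(1)$. For $i\in\mathcal I$, \eqref{delta} gives $\|\widehat\te_i-\te_i\|\le C(\|\Z_i'\ub_i\|+\Delta m_i^2)$. Hence
\[
\frac1N\sum_{i\in\mathcal I}\|\widehat\te_i-\te_i\|^2=O_p(T^{-1}+\eta^4)=o_p(1).
\]
Since $\max_i\|\te_i\|=O_p(1)$, the first two sample moments of $\{\widehat\te_i\}_{i\in\mathcal I}$ differ by $o_p(1)$ from those of $\{\te_i\}_{i\le N}$. The law of large numbers completes this part.

(ii) The first statement follows from (iii). If $N=O(T^2)$, then $\Delta=O_p(N^{-1/2})$, and Proposition \ref{mom}(a) gives
\begin{equation}\label{unif}
\max_i\Delta\kappa_im_i=O_p(N^{-1/2})\,o_p(N^{1/4})\,O_p(N^{1/4})=o_p(1).
\end{equation}
So Proposition \ref{stab} applies to all units at once, with probability tending to one.

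(i) Part (ii) covers $\widehat\Si_{\te}$. For the mean, write
\[
\widehat\te_{MG}-\te=\frac1N\sum_i\mathbf e_i+\frac1N\sum_i\Q_i\Z_i'\ub_i
+\frac1N\sum_i\Big[(\widehat\Q_i-\Q_i)\Z_i'\ub_i+\widehat\Q_i(\widehat\Z_i-\Z_i)'\ub_i\Big].
\]
The second average is $O_p((NT)^{-1/2})$ by H2, because $\Z_i'\F=\mathbf 0$. By \eqref{unif} and Proposition \ref{stab}, with probability tending to one the third is at most
\[
C\Delta\Big(\frac1N\sum_im_i^4\Big)^{1/2}\Big(\frac1N\sum_i\|\Z_i'\ub_i\|^2\Big)^{1/2}
+\frac CN\sum_i\|(\widehat\Z_i-\Z_i)'\ub_i\|.
\]
This is $O_p(\eta\delta^{-1})$ by Propositions \ref{mom} and \ref{score}, and
\[
\sqrt N\,\eta\delta^{-1}\le\eta+(N/T^2)^{1/4}+(N/T^2)^{1/2}\longrightarrow0.
\]
Therefore $\sqrt N(\widehat\te_{MG}-\te)=N^{-1/2}\sum_i\mathbf e_i+o_p(1)$, and the i.i.d.\ central limit theorem finishes the proof.\hfill$\Box$

\section*{Appendix B: A Counterexample for Very Wide Panels}
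\stepcounter{section}

\noindent\textbf{Proof of Proposition \ref{counter}.} Matrices now have their original scale.

\medskip\noindent\emph{Step 1: the model.} Take $k=r_1=1$, $f_t=1$, $g_t=\phi_i=\varepsilon_{it}=0$ and $\te_i=(0,\frac12,1)'$. Let $N$ be even and group the units in pairs $\{i,i'\}$, with $w_{ii'}=w_{i'i}=1$ and all other weights zero. Independently across pairs, draw a phase $\tau_i$ uniformly modulo 20 and set $\tau_{i'}=\tau_i+10$. Let all $\Gamma_i$ and $\xi_{it}$ be independent fair signs, independent of the phases, and put
\[
z_{it}=\xi_{it}\,1\{t\equiv\tau_i\bmod20\},\qquad v_{it}=z_{it}-\tfrac12z_{i,t-1}.
\]
The $\lambda_i$ are i.i.d.\ and independent of everything else. Their law, chosen in Step 3, is symmetric and has all moments. The stationary solution is $y_{it}=z_{it}+2(\Gamma_i+\lambda_i)$.

Only Assumptions B and H1 need checking. The $v_{it}$ are bounded and stationary, and $\Sigma_{ij,st}=0$ unless $i=j$ and $|s-t|\le1$. This gives B1. The sum $\sum_tv_{it}^2$ is within $O(1)$ of its mean. For $j\ne i$, the products $v_{it}v_{jt}$ are uncorrelated beyond lag one. With Cauchy--Schwarz, these facts give B2. A covariance in B3 vanishes unless $i$ and $j$ lie in one pair and the four dates split into two couples at distance at most one. This leaves $O(NT^2)$ bounded terms.

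The matrix $\Z_i$ is the demeaned version of $(\V_{i'},\V_{i,-1},\V_i)$, and $\A_i=T^{-1}\Z_i'(\mathbf z_{i'},\mathbf z_{i,-1},\V_i)$. Without demeaning, $\A_i$ and $\B_i$ would equal
\[
\A^\circ=\frac1{20}\begin{pmatrix}1&0&0\\0&1&-\frac12\\0&-\frac12&\frac54\end{pmatrix},\qquad
\B^\circ=\frac1{20}\begin{pmatrix}\frac54&0&0\\0&\frac54&-\frac12\\0&-\frac12&\frac54\end{pmatrix},
\]
exactly if 20 divides $T$, and up to $O(T^{-1})$ otherwise. Their eigenvalues are at least $1/40$. Demeaning subtracts a rank-one matrix of norm at most $3(3/40)^2+O(T^{-1})$, and $3(3/40)^2<1/40$. Hence H1 holds surely, for all $N$ and all large $T$.

\medskip\noindent\emph{Step 2: the limit as $N\to\infty$ with $T$ fixed.} From now on $T$ is a large multiple of 40. Almost surely, $N^{-1}\sum_i\X_i\X_i'$ and its lagged version converge to $\mathbf S=\one\one'+\boldsymbol\Omega$. Here $\boldsymbol\Omega$ is tridiagonal, with $1/16$ on the diagonal and $-1/40$ beside it. One eigenvalue of $\mathbf S$ is at least $T$, and the others are below 1. So $\Mh$ and $\M_{\widehat\F_{-1}}$ converge to the projection $\M_*$ off its leading eigenvector.

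Let $\mathbf b=(1,0,\dots,0,1)'$. Applying $\M_*$ to $\mathbf S\one=(T+\frac1{80})\one+\frac1{40}\mathbf b$ gives
\[
(T+\tfrac1{80})\M_*\one=\mathbf S\M_*\one-\tfrac1{40}\M_*\mathbf b,\qquad\text{where }\|\mathbf S\M_*\one\|\le\|\M_*\one\|.
\]
Thus $\|\M_*\one\|=O(T^{-1})$ and $\|\M_*-\M_{\F}\|=\sqrt{2/T}\,\|\M_*\one\|=O(T^{-3/2})$. It follows that
\begin{equation}\label{edge}
\|T\M_*\one+\tfrac1{40}\M_{\F}\mathbf b\|=O(T^{-1}).
\end{equation}

Let $\widehat\A_i^0$ be the value of $\widehat\A_i$ at $\lambda_i=\lambda_{i'}=0$. For large $N$, and uniformly in $i$, the matrices $\widehat\A_i^0$ and $\widehat\B_i$ are within $O(T^{-3/2})$ of $\A_i$ and $\B_i$, and so are invertible. The model is exactly identified, and
\[
\big[\widehat\A_i^0+T^{-1}\widehat\Z_i'\one\,(2\lambda_{i'},2\lambda_i,0)\big](\widehat\te_i-\te)=\lambda_iT^{-1}\widehat\Z_i'\one.
\]
Let $h_i$ be the second entry of $T^{-1}(\widehat\A_i^0)^{-1}\widehat\Z_i'\one$, which does not depend on the $\lambda$'s. When $\lambda_{i'}=0$, the last display and its counterpart for $i'$ give
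\begin{equation}\label{pole}
\widehat\rho_i-\tfrac12=\frac{\lambda_ih_i}{1+2\lambda_ih_i},\qquad\widehat\rho_{i'}=\tfrac12.
\end{equation}

Call a pair \emph{special} if $\Gamma_i=\Gamma_{i'}=1$, $\tau_i=1$, and the nonzero $z$'s of each unit over $1,\dots,T$ alternate in sign, starting with $+1$. Special pairs form a positive limiting fraction of all pairs and share one value of $h_i$. This value converges to a constant $h(T)$ as $N\to\infty$. For these pairs the relevant sample means vanish, so $\A_i=\A^\circ$ and $\Z_i'\mathbf b=(0,0,1)'$. The covariate columns have norm $O(\sqrt T)$, so \eqref{edge} gives
\[
T^2h(T)=-\tfrac1{40}\big[(\A^\circ)^{-1}\big]_{23}+O(T^{-1/2})=-\tfrac14+O(T^{-1/2}).
\]
For special pairs the pole $\widehat\lambda=-1/(2h_i)$ of \eqref{pole} therefore converges to a constant $\lambda_T^*\sim2T^2$.

\medskip\noindent\emph{Step 3: a unit near the pole.} Give $\lambda_i$ mass $1/2$ at zero. Spread the remaining mass with density proportional to
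\[
\sum_T2^{-T}\big||\lambda|-\lambda_T^*\big|^{-1/2}\,1\big\{\big||\lambda|-\lambda_T^*\big|<1\big\},
\]
the sum running over the large multiples of 40. This law is symmetric and has all moments. For large $N$, $\det\widehat\A_i$ is affine in $(\lambda_i,\lambda_{i'})$ and nonzero at the origin, so the estimators exist almost surely.

Fix $T$ and condition on all the $\Gamma$'s and $z$'s. For pair $p=\{i,i'\}$, let $Y_p=\widehat\rho_i+\widehat\rho_{i'}-1$. The $Y_p$ are independent, each is zero with probability at least $1/4$, and $\widehat\rho_{MG}-\frac12=N^{-1}\sum_pY_p$. In a special pair with $\lambda_{i'}=0$ and $|\lambda_i-\widehat\lambda|<1/N$, equation \eqref{pole} gives
\[
|Y_p|=\frac{|\lambda_i|}{2|\lambda_i-\widehat\lambda|}>2N.
\]
The density tends to infinity at $\lambda_T^*$, so $N$ times the probability of this event tends to infinity. Let $\zeta_p=Y_p-\widetilde Y_p$, where the $\widetilde Y_p$ are independent copies. Then $\Pr(\max_p|\zeta_p|>2N)\to1$.

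L\'evy's inequality states that $\Pr(\max_p|\zeta_p|>x)\le2\Pr(|\sum_p\zeta_p|>x)$ for independent symmetric variables (Ledoux and Talagrand, 1991, Proposition 2.3). Also $\Pr(|\sum_p\zeta_p|>2N)\le2\Pr(|\sum_pY_p|>N)$. Removing the conditioning by Fatou's lemma,
\[
\liminf_{N\to\infty}\Pr\big(|\widehat\rho_{MG}-\tfrac12|>1\big)\ge\tfrac14.
\]
For each such $T$, choose an even $N\ge T$ at which this probability is at least $1/5$.\hfill$\Box$

\end{document}
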